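\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\trv}{\mathrm{TRV}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\newcommand{\tost}{\overset{st}{\longrightarrow}}

\title{A short proof of the limit theorem for truncated\\
realized variations with fixed-point tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
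Boniece, Figueroa-L\'opez and Han studied a truncated realized variation whose
threshold is computed from the data by a fixed-point iteration. Their main
theorem states that it is consistent for the integrated volatility, is
asymptotically efficient when the jump activity index is below one, and has a
dominant positive bias when the index is above one. We give a short proof of all
three assertions, under weaker hypotheses. The iteration is controlled by
evaluating its defining map at a single point, and the estimator is compared path
by path with the realized variance of a continuous process. The method also
applies to time-varying thresholds, where we show that an additional bandwidth
condition is needed.
\end{abstract}

\noindent\emph{Keywords:} High-frequency data; integrated volatility; random
thresholds; semimartingales.

\section{Introduction}

The quadratic variation of an It\^o semimartingale $X$ is the sum of its squared
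jumps and its integrated volatility. A standard way to recover the second part
from increments $\Delta_i^nX$ observed at time step $h_n$ is the truncated
realized variation (TRV) of \citet{M01},
\[
\trv_n(\varepsilon)=\sum_{i=1}^n(\Delta_i^nX)^2\one_{\{|\Delta_i^nX|\le\varepsilon\}}.
\]
For deterministic thresholds $\varepsilon$ its behavior is well understood.
Consistency and central limit theorems are due to \citet{M09} and \citet{J08}.
\citet{M11} showed that stable jumps of index $\alpha\ge1$ cause a dominant bias
of order $\varepsilon^{2-\alpha}$. A summary is given in \citet[Section 2]{JR14}.

A good threshold, however, depends on the unknown volatility. This led
\citet{FN13} and \citet{FM19} to propose updating the threshold and the
volatility estimate in turn. The resulting threshold depends on the whole sample,
so the theorems just mentioned do not directly apply. Its asymptotic theory under
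infinite jump activity was developed by \citet{BFH}, hereafter BFH, whose main
result is their Theorem 3.2. They introduce an oracle estimator that knows the
times of all jumps above a vanishing level, along with an oracle version of the
iteration. They show that the two coincide with high probability, and then derive
the limit theory of the oracle. These steps use exponential and maximal
inequalities for the small jumps, a sharp modulus of continuity for stochastic
integrals, and a central limit theorem for the squared small-jump increments. We
know of no other proof.

In this paper we prove the theorem without any of these tools, using two
observations. First, the iterated map is nondecreasing, so one evaluation of it,
at half the integrated volatility, bounds every iterate from below. Second,
nothing more precise is needed. Any thresholds that slightly exceed the Brownian
increments and are not too large give the same limit, however they depend on the
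data. We prove this directly and assume no result on TRV, not even for
deterministic thresholds.

Several ingredients have precedents. The monotonicity of the iteration, its upper
bound by the realized variance, and the use of positivity to bound the initial
estimate from below all appear in BFH. Comparison with the realized variance of
the continuous part is the classical approach for deterministic thresholds; see
\citet{M09}, \citet[Chapter 13]{JP12} and \citet[Section 4.2]{JR14}. Under finite
jump activity, \citet{FM19} obtained consistency for certain random thresholds by
a pathwise argument. They also condition on the jumps, as we do in one lemma. Our
contribution is to combine the one-point bound with a comparison that allows
arbitrary dependence and infinite activity.

Section~\ref{s:frame} describes the model and the estimator.
Section~\ref{s:main} states the main theorem, followed by a corrected form of the
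companion result of BFH on time-varying thresholds. Appendix~\ref{a:proofs}
contains the proofs and Appendix~\ref{a:aux} the supporting estimates. The
estimators are those of BFH, to which we refer for simulations.

\section{Framework and setting}\label{s:frame}

On a filtered probability space $(\Omega,\cF,(\cF_t)_{t\ge0},\bP)$ satisfying the
usual conditions, let
\[
dX_t=b_t\,dt+\sigma_t\,dW_t+\gamma_{t-}\,dL_t+dJ_t .
\]
The process is observed at the times $t_i=ih_n$, $0\le i\le n$, where $h_n=T/n$
and $T$ is fixed. We write $\Delta_i^nY=Y_{t_i}-Y_{t_{i-1}}$ and
$\sigma\cdot W=\int_0^\cdot\sigma_s\,dW_s$. The quantity to be estimated is
$C_T=\int_0^T\sigma_s^2\,ds$.

Given a deterministic rate $r_n>0$, the estimator is built in three steps.
\begin{enumerate}
\item Choose an initial estimate $\wh C_{n,0}\ge0$.
\item For $j\ge1$ put $\wh C_{n,j}=\Phi_n(\wh C_{n,j-1})$, where
$\Phi_n(\xi)=\trv_n\big(\sqrt{r_n\xi/T}\big)$.
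\item Let $\wh C_n$ be the eventual value of this sequence.
\end{enumerate}
The map $\Phi_n$ is nondecreasing and takes at most $n+1$ values. Hence the
iterates are monotone and eventually constant, and $\wh C_n=\Phi_n(\wh C_n)$.

The following conditions are in force throughout.

\begin{assumption}\label{ass}\hfill
\begin{enumerate}
\item[(i)] The coefficients $b,\sigma,\gamma$ are adapted and c\`adl\`ag, and
$\inf_{t\le T}\sigma_t>0$ a.s.
\item[(ii)] Relative to $(\cF_t)$, $W$ is a standard Brownian motion and $L$ is a
L\'evy process, independent of $W$, with triplet $(0,0,\nu)$ for the cutoff
$\one_{\{|x|\le1\}}$. For some $\alpha\in(0,2)$ and $\kappa>0$,
\[
\bar\nu(\rho):=\nu(\{|x|>\rho\})\sim\kappa\rho^{-\alpha},\qquad\rho\downarrow0 .
\]
\item[(iii)] $J$ is adapted, c\`adl\`ag and piecewise constant, with an a.s.\
finite number $N$ of jumps in $[0,T]$.
\end{enumerate}
\end{assumption}

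These conditions follow from Assumption 2.1 of BFH, which also requires
mean-square regularity of $\gamma$. The pair $(W,L)$ is a semimartingale with
deterministic characteristics, so its increments after time $t$ are jointly
independent of $\cF_t$ \citep[Theorem II.4.15]{JS03}.

We write $a_n\ll b_n$ or $b_n\gg a_n$ when $a_n/b_n\to0$. The arrows $\toP$ and
$\tost$ stand for convergence in probability and stable convergence in law, and
``w.h.p.'' means with probability tending to one.

\section{Main results}\label{s:main}

\subsection{Uniform thresholding}

Our analysis of the iteration rests on the following implication, which holds by
induction for every nondecreasing map $\Phi_n$ and every level $c$:
\begin{equation}\label{barrier}
\wh C_{n,0}\ge c\quad\text{and}\quad\Phi_n(c)\ge c
\qquad\Longrightarrow\qquad\wh C_{n,j}\ge c\quad\text{for all }j\ge0 .
\end{equation}
We apply it with $c=C_T/2$. Since $\wh C_n$ never exceeds the realized variance,
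the final threshold is then of exact order $\sqrt{r_n}$, and
Proposition~\ref{p:key} shows that this suffices.

The admissible initial estimates are as follows. Let $F:\bR^d\to[0,\infty)$, and
let $\|\cdot\|$ be the maximum norm. Suppose that, for some $K<\infty$ and
$\delta_0\in(0,2]$,
\begin{equation}\label{F}
F(\mathbf u)\le K\|\mathbf u\|^2,\qquad
|F(\mathbf u+\mathbf z)-F(\mathbf u)|\le
K\|\mathbf z\|^{\delta_0}\big(\|\mathbf z\|^{2-\delta_0}+\|\mathbf u\|^{2-\delta_0}\big)
\end{equation}
whenever $\|\mathbf u\|,\|\mathbf z\|\le1$. Put
$\wh C_{n,0}(Y)=\sum_{i=1}^{n-d+1}F(\Delta_i^nY,\dots,\Delta_{i+d-1}^nY)$. The
estimate $\wh C_{n,0}=\wh C_{n,0}(X)$ is of \emph{class $\mathcal C$} if
$\wh C_{n,0}(\sigma\cdot W)\toP C_T$. Realized variance and bipower variation are
examples, with $\delta_0=1$.

\begin{theorem}\label{t:main}
Let $\wh C_{n,0}$ be of class $\mathcal C$, and let
$h_n\log(1/h_n)\ll r_n\ll1$.
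\begin{enumerate}
\item[(i)] For every $\alpha\in(0,2)$, we have $\wh C_n\toP C_T$.
\item[(ii)] If $\alpha\in(0,1)$ and $r_n\ll h_n^{1/(2-\alpha)}$, then
\[
h_n^{-1/2}\big(\wh C_n-C_T\big)\tost\mathcal N\Big(0,\,2\int_0^T\sigma_s^4\,ds\Big).
\]
\item[(iii)] If $\alpha\in[1,2)$ and $\gamma\equiv1$, then
$h_n^{-1/2}\big(\wh C_n-C_T\big)\toP+\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{r:compare}
This contains Theorem 3.2 of BFH. In (i), they also assume
$r_n\ll(h_n\log(1/h_n))^{\alpha/2}$. In (ii), they assume
$r_n\ll h_n^{(1+\alpha)/2}(\log(1/h_n))^{\alpha/2}$, which implies our condition
because $(1+\alpha)(2-\alpha)>2$ for $0<\alpha<1$. In (iii), they exclude
$\alpha=1$. Our exponent $1/(2-\alpha)$ agrees with the one known for
deterministic power thresholds \citep[equation (2.6)]{JR14}.
\end{remark}

\begin{remark}
BFH state the second inequality in \eqref{F} with
$(\|\mathbf z\|\wedge\|\mathbf u\|)^{\delta_0}$ in place of
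$\|\mathbf z\|^{\delta_0}$. Read literally at $\mathbf u=0$, that would force $F$
to vanish near the origin. Condition \eqref{F} is weaker, and is the form used in
their proof.
\end{remark}

\subsection{Time-varying thresholds}\label{s:local}

BFH also study a local version of the estimator. Nothing in this subsection is
needed for Theorem~\ref{t:main}. For an even integer $k_n\le n$ and an array
$g=(g_\ell)_{\ell\le n}$, define the windows and local averages
\[
I_i=\{1\le\ell\le n:\ i-k_n/2<\ell\le i+k_n/2\},\qquad
A_i[g]=\frac1{k_nh_n}\sum_{\ell\in I_i}g_\ell .
\]
Given a deterministic rate $r_n^*\to0$, proceed as follows.
\begin{enumerate}
\item Choose initial estimates $\wh c_{n,0}(i)\ge0$ for $1\le i\le n$.
\item For each $i$, start at $\wh c_{n,0}(i)$ and iterate the nondecreasing map
\[
\Phi_{n,i}(\xi)=A_i\big[(\Delta^nX)^2\one_{\{(\Delta^nX)^2\le r_n^*\xi\}}\big]
\]
until it reaches a fixed point $\xi_i$.
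\item Put
$\wh C_n^*=\sum_{i=1}^n(\Delta_i^nX)^2\one_{\{(\Delta_i^nX)^2\le r_n^*\xi_i\}}$.
\end{enumerate}
For $F$ as in \eqref{F}, let $\wh c_{n,0}(i;Y)$ be the average $A_i$ of the array
$F(\Delta_\ell^nY,\dots,\Delta_{\ell+d-1}^nY)$, whose entries with $\ell>n-d+1$
are set to zero. Put
\[
q_\ell=\int_{t_{\ell-1}}^{t_\ell}\sigma_s^2\,ds,\qquad s_i=A_i[q].
\]
The estimates $\wh c_{n,0}(i)=\wh c_{n,0}(i;X)$ are of \emph{class
$\mathcal C^{\rm spot}$} if
$\max_i|\wh c_{n,0}(i;\sigma\cdot W)-s_i|\toP0$. (For this class BFH leave the
conditions on $F$ implicit, but use them in the proof.)

Theorem 3.5 of BFH asserts the three conclusions above for $\wh C_n^*$, provided
that
\begin{equation}\label{localrates}
\liminf_{n\to\infty}\frac{r_n^*}{2h_n\log(1/h_n)}>1,\qquad
n^a\ll k_n\ll n\quad\text{for some }a\in(0,1),
\end{equation}
and that $r_n^*$ obeys the upper bounds quoted in Remark~\ref{r:compare}. Its
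first two parts fail in this generality, because in a short window a jump can
raise its own threshold enough to survive.

\begin{proposition}\label{p:counter}
Let $\alpha\in(0,1)$, $\gamma\equiv1$ and $0<\theta<(1-\alpha)/2$. Take
$k_n=2\lceil n^\theta\rceil$, $r_n^*=k_nh_n$ and $F(x)=x^2$. Then the initial
estimates are of class $\mathcal C^{\rm spot}$, \eqref{localrates} holds, and
$r_n^*\ll h_n^{(1+\alpha)/2}$. Nevertheless,
\[
\wh C_n^*\toP C_T+\sum_{s\le T}(\Delta X_s)^2>C_T .
\]
\end{proposition}

The argument in BFH treats the largest local realized variance as $O_P(1)$,
whereas a window containing a fixed jump gives a value of order $1/(k_nh_n)$. One
further condition restores the result.

\begin{theorem}\label{t:local}
Let the initial estimates be of class $\mathcal C^{\rm spot}$, and assume
\eqref{localrates}. Then part \textup{(iii)} of Theorem~\ref{t:main} holds for
$\wh C_n^*$. If also $r_n^*\ll k_nh_n$, then parts \textup{(i)} and
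\textup{(ii)} hold with $\wh C_n^*,r_n^*$ in place of $\wh C_n,r_n$.
\end{theorem}

\begin{remark}
By Proposition~\ref{p:counter}, the added condition cannot be relaxed to
$r_n^*=O(k_nh_n)$. It holds automatically when $r_n^*$ is of order
$h_n\log(1/h_n)$, which is the case that motivates the local estimator.
\end{remark}

\appendix
\section{Proofs}\label{a:proofs}

A linear change of time reduces everything to $T=1$. We write $h=1/n$ and $C=C_1$,
and let $K$ denote constants that do not depend on $n$ or $i$. Set
\[
x_i=\Delta_i^nX,\quad u_i=\Delta_i^n(\sigma\cdot W),\quad z_i=x_i-u_i,\quad
m=\max_{i\le n}|u_i|,\quad y=\sqrt h\,(\log n)^{1/4}.
\]
All that matters about $y$ is that $h\ll y^2\ll h\log n$.

We use two classical facts about untruncated realized variance. First, the
realized variance of a semimartingale converges in probability to its quadratic
variation. Second, if $b'$ is adapted and c\`adl\`ag and
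$v_i=u_i+\int_{t_{i-1}}^{t_i}b'_s\,ds$, then
\begin{equation}\label{clt}
\sqrt n\Big(\sum_{i=1}^nv_i^2-C\Big)\tost\mathcal N\Big(0,\,2\int_0^1\sigma_s^4\,ds\Big)
\end{equation}
\citep[Theorem 5.4.2]{JP12}. For any such $v_i$ we have
$\max_i|v_i-u_i|=O(h)=o(y)$ a.s.

Lemma~\ref{l:basic} supplies three elementary estimates. For deterministic
$\rho=\rho_n\in[\sqrt h,1]$ and any random $\rho'\ge0$ with $\rho'=O_P(\rho)$,
\begin{align}
m^2&=O_P(h\log n),\label{e0}\\
\sum_{i=1}^n(|z_i|\wedge\rho')^2&=O_P(\rho^{2-\alpha}),\label{e2}\\
\sum_{s\le1}|\Delta X_s|\wedge\rho'&=O_P(\rho^{1-\alpha})
\qquad\text{if }\alpha<1.\label{e1}
\end{align}

We begin with the comparison result. Its thresholds may depend on $X$ in any way.

\begin{proposition}\label{p:key}
For each $n$, let $\varepsilon_1,\dots,\varepsilon_n$ be random variables such
that, w.h.p.,
\begin{equation}\label{margin}
\varepsilon_i\ge|u_i|+y\qquad\text{for all }i\le n.
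\end{equation}
Put $V_n=\sum_ix_i^2\one_{\{|x_i|\le\varepsilon_i\}}$ and
$\bar\varepsilon=\max_i\varepsilon_i$. Let $r_n\ge h$ be deterministic, with
$r_n\to0$.
\begin{enumerate}
\item[(i)] If $\bar\varepsilon^{\,2}=O_P(r_n)$, then $V_n\toP C$.
\item[(ii)] If $\bar\varepsilon^{\,2}=O_P(r_n)$, $\alpha<1$ and
$r_n\ll h^{1/(2-\alpha)}$, then $\sqrt n(V_n-C)$ converges stably to the limit
in \eqref{clt}.
\item[(iii)] If $\alpha\ge1$ and $\gamma\equiv1$, then
$\sqrt n(V_n-C)\toP+\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
We work on the event \eqref{margin}. Let $D=\{i:|x_i|>\varepsilon_i\}$ be the set
of discarded indices. Every $i\in D$ has $|z_i|>y$, so \eqref{e2} gives
$\#D\le y^{-2}\sum_i(|z_i|\wedge y)^2=O_P(y^{-\alpha})$. By \eqref{e0},
\begin{equation}\label{discard}
(m+y)^2\,\#D=O_P(h^{1-\alpha/2}\log n).
\end{equation}

(i) For $i\notin D$ we have $|z_i|\le|x_i|+|u_i|\le2\bar\varepsilon$. The
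triangle inequality in $\bR^n$, followed by \eqref{discard} and \eqref{e2}, gives
\[
\Big|V_n^{1/2}-\Big(\sum_iu_i^2\Big)^{1/2}\Big|^2
\le\sum_{i\in D}u_i^2+\sum_{i\notin D}z_i^2
\le m^2\,\#D+\sum_i(|z_i|\wedge2\bar\varepsilon)^2\toP0 .
\]
Since $\sum_iu_i^2\toP C$, the claim follows.

(ii) As $\alpha<1$, the jumps of $X$ are absolutely summable. Define $v_i$ with
the drift $b'=b-\gamma\int_{|x|\le1}x\,\nu(dx)$, so that
$x_i-v_i=\sum_{t_{i-1}<s\le t_i}\Delta X_s$. W.h.p.,
$|v_i|\le|u_i|+y\le\bar\varepsilon$ for all $i$. For $i\notin D$, both
$|x_i+v_i|$ and $|x_i-v_i|$ are then at most $2\bar\varepsilon$, and hence
$|x_i^2-v_i^2|\le2\bar\varepsilon\,(|x_i-v_i|\wedge2\bar\varepsilon)$. The
function $t\mapsto|t|\wedge2\bar\varepsilon$ is subadditive, so by
\eqref{discard} and \eqref{e1},
\[
\Big|V_n-\sum_iv_i^2\Big|
\le(m+y)^2\,\#D+2\bar\varepsilon\sum_{s\le1}\big(|\Delta X_s|\wedge2\bar\varepsilon\big)
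=O_P\big(h^{1-\alpha/2}\log n+r_n^{1-\alpha/2}\big).
\]
This is $o_P(\sqrt h)$, and \eqref{clt} finishes the proof.

(iii) Define $v_i$ with $b'=b$, and let $w_i=\Delta_i^nL$. W.h.p.,
$\max_i|v_i-u_i|\le y/2$. If $|w_i|\le y/2$ and $\Delta_i^nJ=0$, we then have
$x_i=v_i+w_i$ and $|z_i|\le y$, so $i\notin D$. At most $N$ indices have
$\Delta_i^nJ\ne0$. Therefore, w.h.p.,
\[
V_n\ge\sum_i(v_i+w_i)^2\one_{\{|w_i|\le y/2\}}-N(m+y)^2
\ge\sum_iv_i^2+c_0y^{2-\alpha}-N(m+y)^2,
\]
where the second inequality, with a constant $c_0>0$, is Lemma~\ref{l:bias}. By
\eqref{clt} and \eqref{e0}, $V_n-C\ge c_0y^{2-\alpha}-O_P(\sqrt h)$. Finally,
$y^{2-\alpha}\ge y\gg\sqrt h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $c=C/2$, which is a.s.\ positive. By \eqref{e0} and $r_n\gg h\log n$, we have
$\sqrt{r_nc}\ge m+y$ w.h.p. Proposition~\ref{p:key}(i), applied with
$\varepsilon_i=\sqrt{r_nc}$, gives $\Phi_n(c)\toP C$. Lemma~\ref{l:init} gives
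$\wh C_{n,0}\ge C-o_P(1)$. Both hypotheses of \eqref{barrier} thus hold w.h.p.,
and then
\[
c\le\wh C_n\le\sum_ix_i^2=O_P(1).
\]
Consequently the thresholds $\varepsilon_i=(r_n\wh C_n)^{1/2}$ satisfy
\eqref{margin} w.h.p., and $\bar\varepsilon^{\,2}=O_P(r_n)$. For these thresholds
$V_n=\Phi_n(\wh C_n)=\wh C_n$, so Proposition~\ref{p:key} yields (i)--(iii).
\end{proof}

Together with Lemmas~\ref{l:basic}--\ref{l:bias}, this is the whole proof of the
main theorem. The rest of this appendix concerns Section~\ref{s:local}.

\begin{proof}[Proof of Proposition~\ref{p:counter}]
The rate conditions hold because $r_n^*\sim2h^{1-\theta}$, and
Lemma~\ref{l:window}(a) gives membership in $\mathcal C^{\rm spot}$. The initial
squared threshold is $r_n^*\wh c_{n,0}(i)=\sum_{\ell\in I_i}x_\ell^2$, so no
increment in $I_i$ is discarded. Hence $\xi_i=\wh c_{n,0}(i)$ and
$\wh C_n^*=\sum_ix_i^2$, which tends to the quadratic variation of $X$. This
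exceeds $C$, since $L$ has infinitely many jumps and $J$ only finitely many.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:local}]
Write $r=r_n^*$ and $k=k_n$, and fix $\lambda\in(1,2)$ such that
$r\ge2\lambda^5h\log n$ for large $n$. All $o_P$ and $O_P$ terms below are
uniform in $i$. Each window has between $k/2$ and $k$ elements, so
$\frac12\inf\sigma^2\le s_i\le\sup\sigma^2$.

\emph{Step 1: a lower bound for the fixed points.} Apply \eqref{initineq} with
$I=I_i\cap[1,n-d+1]$. For large $n$, the set $I^+$ is covered by two windows.
Thus \eqref{e0} and Lemma~\ref{l:window}, with $\rho^2=h\log n$, give
$\wh c_{n,0}(i)\ge s_i-o_P(1)$. Next, for real $u,z$ and $\varepsilon>0$,
\[
(u+z)^2\one_{\{|u+z|\le\varepsilon\}}\ge u^2-4u^4/\varepsilon^2-2|u|(|z|\wedge|u|).
\]
Indeed, the right side is nonpositive unless $|z|<|u|<\varepsilon/2$, and in that
case the indicator equals one. Take
$\varepsilon^2=rs_i/\lambda\ge(\inf\sigma^2)h\log n$ and average over $I_i$. By
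the Cauchy--Schwarz inequality and Lemma~\ref{l:window},
\[
\Phi_{n,i}(s_i/\lambda)\ge A_i[u^2]-4A_i[u^4]/\varepsilon^2
-2\big(A_i[u^2]\,A_i[z^2\wedge m^2]\big)^{1/2}=s_i-o_P(1).
\]
Now \eqref{barrier}, applied to each $\Phi_{n,i}$, shows that w.h.p.\
$\xi_i\ge s_i/\lambda$ for all $i$. We work on this event.

\emph{Step 2: few indices violate \eqref{margin}.} Let
$E=\{i:\sqrt{r\xi_i}<|u_i|+y\}$. Each path of $\sigma^2$ is c\`adl\`ag and
bounded away from zero. It therefore admits a finite partition of $[0,1)$ into
intervals, closed on the left and open on the right, on each of which
$\sup\sigma^2\le\lambda\inf\sigma^2$. Apart from a number of indices that is
bounded in $n$, the cell $[t_{i-1},t_i)$ lies in one of these intervals. Once
$kh$ is less than all their lengths, that interval also contains
$[t_i-kh/2,t_i)$ or $[t_i,t_i+kh/2)$. Hence $s_i\ge q_i/(2\lambda h)$, and so
$r\xi_i\ge\lambda^3q_i\log n$. Since $y^2\ll\min_iq_i\log n$, for large $n$ such
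an index can belong to $E$ only if $u_i^2>\lambda^2q_i\log n$. For each integer
$p$, inequality \eqref{expineq} gives
\[
\bP\big(u_i^2>\lambda^2q_i\log n,\ \lambda^{p-1}<q_i/h\le\lambda^p\big)
\le2n^{-\lambda/2}.
\]
All the ratios $q_i/h$ lie in $[\inf\sigma^2,\sup\sigma^2]$. Outside an event of
arbitrarily small probability, only a fixed finite set of values of $p$ therefore
occurs. It follows that $\#E=O_P(n^{1-\lambda/2})$.

The thresholds $\varepsilon_i=\sqrt{r\xi_i}\vee(|u_i|+y)$ satisfy \eqref{margin},
and the corresponding sum $V_n$ obeys
\[
0\le V_n-\wh C_n^*\le(m+y)^2\,\#E=O_P(n^{-\lambda/2}\log n)=o_P(\sqrt h).
\]
Part (iii) now follows from Proposition~\ref{p:key}(iii).

\emph{Step 3: an upper bound for the fixed points.} Suppose that $r\ll kh$. If
$\xi_i\ge1$, the fixed-point equation and Lemma~\ref{l:window}, with $\rho^2=r$,
give
\[
\xi_i\le A_i[x^2\wedge r\xi_i]\le2A_i[u^2]+2\xi_iA_i[z^2\wedge r]
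=O_P(1)+\xi_i\,o_P(1).
\]
Thus $\max_i\xi_i=O_P(1)$, and $\bar\varepsilon^{\,2}=O_P(r)$ by \eqref{e0}.
Parts (i) and (ii) follow from Proposition~\ref{p:key} and Step 2.
\end{proof}

\section{Auxiliary results}\label{a:aux}

In proving Lemmas~\ref{l:basic}, \ref{l:bias} and \ref{l:window}, we may assume
that $b,\sigma,\gamma$ are bounded. Indeed, clipping them at $\pm M$ leaves all
the processes unchanged on $[0,1]$, on an event whose probability tends to one as
$M\to\infty$. Assumption~\ref{ass}(ii) gives, for $0<\rho\le1$ and fixed
$p>\alpha$,
\begin{equation}\label{tails}
\bar\nu(\rho)\le K\rho^{-\alpha},\qquad
\int(|x|\wedge\rho)^p\,\nu(dx)=\int_0^\rho pt^{p-1}\bar\nu(t)\,dt\le K\rho^{p-\alpha}.
\end{equation}
With $q_i=\int_{t_{i-1}}^{t_i}\sigma_s^2\,ds$, the exponential inequality for
continuous local martingales \citep[Chapter IV, \S3]{RY99} reads
\begin{equation}\label{expineq}
\bP(|u_i|\ge t,\ q_i\le v)\le2e^{-t^2/(2v)},\qquad t,v>0.
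\end{equation}

\begin{lemma}\label{l:basic}
The estimates \eqref{e0}--\eqref{e1} hold. Moreover, if $b$ and $\gamma$ are
bounded and $\sqrt h\le\rho\le1$, then
\begin{equation}\label{moment}
\bE\big[(z_i-\Delta_i^nJ)^2\wedge\rho^2\,\big|\,\cF_{t_{i-1}}\big]\le Kh\rho^{2-\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
If $|\sigma|\le M$, then \eqref{expineq} gives
$\bP(m^2\ge4M^2h\log n)\le2/n$, which proves \eqref{e0}.

The conditional probability that $L$ has a jump of modulus greater than $\rho$ in
$(t_{i-1},t_i]$ is at most $h\bar\nu(\rho)$. If there is no such jump, then
\[
z_i-\Delta_i^nJ=\int_{t_{i-1}}^{t_i}\gamma_{s-}\,dL^\rho_s
+\int_{t_{i-1}}^{t_i}(b_s-\beta\gamma_s)\,ds,
\qquad\beta=\int_{\rho<|x|\le1}x\,\nu(dx),
\]
where $L^\rho$ is the compensated sum of the jumps of modulus at most $\rho$. By
the Cauchy--Schwarz inequality,
$\beta^2\le\bar\nu(\rho)\int_{|x|\le1}x^2\nu(dx)\le K\rho^{-\alpha}$. The It\^o
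isometry and \eqref{tails} now bound the left side of \eqref{moment} by
\[
K\big(\rho^2\cdot h\rho^{-\alpha}+h\rho^{2-\alpha}+h^2\rho^{-\alpha}\big)
\le Kh\rho^{2-\alpha}.
\]

Since $t\wedge\rho'\le(1\vee(\rho'/\rho))(t\wedge\rho)$ for $t\ge0$, it suffices
to prove \eqref{e2} and \eqref{e1} with $\rho'=\rho$. For \eqref{e2}, sum
\eqref{moment} over $i$ and note that the indices with $\Delta_i^nJ\ne0$ add at
most $N\rho^2$. For \eqref{e1}, we have
\[
\sum_{s\le1}|\Delta X_s|\wedge\rho\le N\rho+K\sum_{s\le1}|\Delta L_s|\wedge\rho ,
\]
and the last sum has mean $\int(|x|\wedge\rho)\,\nu(dx)\le K\rho^{1-\alpha}$.
\end{proof}

In the next lemma, $\mathbf x_i=(x_i,\dots,x_{i+d-1})$, and $\mathbf u_i$ and
$\mathbf z_i$ are defined in the same way.

\begin{lemma}\label{l:init}
Let $F\ge0$ satisfy \eqref{F}. For $I\subset\{1,\dots,n-d+1\}$, put
$I^+=I+\{0,\dots,d-1\}$. On the event $\{m\le1\}$,
\begin{equation}\label{initineq}
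\sum_{i\in I}F(\mathbf x_i)\ge\sum_{i\in I}F(\mathbf u_i)
-K\Big(\sum_{i\in I^+}z_i^2\wedge m^2\Big)^{\delta_0/2}
\Big(\sum_{i\in I^+}u_i^2\Big)^{1-\delta_0/2}.
\end{equation}
In particular, every estimate of class $\mathcal C$ satisfies
$\wh C_{n,0}\ge C-o_P(1)$.
\end{lemma}

\begin{proof}
With $K$ as in \eqref{F},
\[
F(\mathbf x_i)\ge F(\mathbf u_i)
-2K(\|\mathbf z_i\|\wedge\|\mathbf u_i\|)^{\delta_0}\|\mathbf u_i\|^{2-\delta_0}.
\]
If $\|\mathbf z_i\|\le\|\mathbf u_i\|$, this follows from the second bound in
\eqref{F}. Otherwise the first bound makes the right side nonpositive. Sum over
$I$, apply H\"older's inequality, and bound each squared maximum by the sum of the
$d$ squares. This gives \eqref{initineq}. For the last claim, take
$I=\{1,\dots,n-d+1\}$. Then $\sum_IF(\mathbf u_i)\toP C$ and
$\sum_iu_i^2=O_P(1)$, while $\sum_iz_i^2\wedge m^2\toP0$ by \eqref{e0} and
\eqref{e2}.
\end{proof}

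\begin{lemma}\label{l:bias}
Let $v_i=u_i+\int_{t_{i-1}}^{t_i}b_s\,ds$, $w_i=\Delta_i^nL$ and
$\chi_i=\one_{\{|w_i|\le y/2\}}$. There is a constant $c_0>0$, depending only on
$\nu$, such that w.h.p.
\[
\sum_i(v_i+w_i)^2\chi_i-\sum_iv_i^2\ge c_0y^{2-\alpha}.
\]
\end{lemma}

\begin{proof}
Put $\rho=y/8$, so that $h\ll\rho^2$. The left side equals
\begin{equation}\label{three}
\sum_iw_i^2\chi_i+2\sum_iv_iw_i\chi_i-\sum_iv_i^2(1-\chi_i).
\end{equation}
Taking $b=0$ and $\gamma=1$ in \eqref{moment} shows that, for large $n$,
\[
\bP(|L_h|>\rho)\le Kh\rho^{-\alpha},\qquad\bE[w_i^2\chi_i]\le Kh\rho^{2-\alpha}.
\]

We first show that the last two sums in \eqref{three} are negligible. Let $\cG_t$
be generated by $\cF_t$ and the entire path of $L$. The $\sigma$-field $\cF_t$,
the increments of $W$ after $t$, and the increments of $L$ after $t$ are mutually
independent. So $W$ remains a Brownian motion for $(\cG_t)$. Given
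$\cG_{t_{i-1}}$, the variable $u_i$ therefore has mean zero and variance at most
$Kh$, while all the $w_j$ are $\cG_0$-measurable. In particular, the terms
$u_iw_i\chi_i$ are orthogonal. Using also $|v_i-u_i|\le Kh$, we obtain
\begin{align*}
\bE\sum_iv_i^2(1-\chi_i)&\le Knh\,\bP(|L_h|>\rho)\le Kh\rho^{-\alpha},\\
\bE\Big(\sum_iv_iw_i\chi_i\Big)^2&\le K(nh+n^2h^2)\,\bE[w_1^2\chi_1]\le Kh\rho^{2-\alpha}.
\end{align*}
Since $h\ll\rho^2\le\rho^{2-\alpha}$, both sums are $o_P(\rho^{2-\alpha})$.

For the first sum, let $L'$ collect the jumps of $L$ with modulus in
$(2\rho,3\rho]$. This is a compound Poisson process, independent of $L-L'$, with
rate
\[
\mu=\bar\nu(2\rho)-\bar\nu(3\rho)\sim\kappa(2^{-\alpha}-3^{-\alpha})\rho^{-\alpha}.
\]
We have $\bP(|L_h-L'_h|>\rho)\le\bP(|L_h|>\rho)+\mu h\to0$. If $L'$ jumps exactly
once in $[0,h]$ and $|L_h-L_h'|\le\rho$, then $\rho<|L_h|\le4\rho$. Hence
\[
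\bP(\rho<|L_h|\le4\rho)\ge\mu he^{-\mu h}(1-o(1))=(1-o(1))\mu h.
\]
The number of indices with $\rho<|w_i|\le4\rho$ is thus binomial, with mean at
least $(1-o(1))\mu\to\infty$. By Chebyshev's inequality it exceeds $\mu/2$ w.h.p.
In that case $\sum_iw_i^2\chi_i\ge\rho^2\mu/2$, which is asymptotic to a positive
multiple of $y^{2-\alpha}$.
\end{proof}

The last lemma is used only for time-varying thresholds.

\begin{lemma}\label{l:window}
Let $k=k_n$ satisfy $n^a\ll k\ll n$ for some $a\in(0,1)$.
\begin{enumerate}
\item[(a)] We have $\max_i|A_i[u^2]-s_i|\toP0$ and $\max_iA_i[u^4]=O_P(h)$.
\item[(b)] If $\rho$ is deterministic with $h\le\rho^2\ll kh$, and
$0\le\rho'=O_P(\rho)$, then $\max_iA_i[(|z|\wedge\rho')^2]\toP0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\zeta_\ell$ be either $(u_\ell^2-q_\ell)/h$ or
$(u_\ell^4-\bE[u_\ell^4|\cF_{t_{\ell-1}}])/h^2$. By the Burkholder--Davis--Gundy
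inequality, $\bE[u_\ell^4|\cF_{t_{\ell-1}}]\le Kh^2$, and each moment of the
martingale differences $\zeta_\ell$ is bounded uniformly in $n$ and $\ell$. The
discrete form of the same inequality gives
$\bE|k^{-1}\sum_{\ell\in I_i}\zeta_\ell|^p\le K_pk^{-p/2}$ for $p\ge2$. Taking
$p>2/a$ and summing over $i$ yields
$\max_i|k^{-1}\sum_{\ell\in I_i}\zeta_\ell|\toP0$. Both claims follow.

(b) As in Lemma~\ref{l:basic}, we may take $\rho'=\rho$. Put
$R=kh/\rho^2\to\infty$ and
$\zeta_\ell=1\wedge\big((z_\ell-\Delta_\ell^nJ)^2/\rho^2\big)$, so that
\[
A_i[z^2\wedge\rho^2]\le R^{-1}\Big(N+\sum_{\ell\in I_i}\zeta_\ell\Big).
\]
Let $\Lambda=\rho^{\alpha-2}\ge1$. Convexity gives
$\Lambda^{\zeta_\ell}\le1+\Lambda\zeta_\ell$, so
$\bE[\Lambda^{\zeta_\ell}|\cF_{t_{\ell-1}}]\le1+Kh/\rho^2$ by \eqref{moment}. For
a block $B$ of at most $k$ consecutive indices and a fixed $\eta>0$, Markov's
inequality then gives
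\[
\bP\Big(\sum_{\ell\in B}\zeta_\ell>\eta R\Big)\le\Lambda^{-\eta R}e^{KR}
=\big(e^K\rho^{(2-\alpha)\eta}\big)^R=o(\rho^2),
\]
because $\rho\to0$ and $R\to\infty$. Cut $\{1,\dots,n\}$ into consecutive blocks
of length $k$, the last possibly shorter. There are
$\lceil n/k\rceil=O(\rho^{-2})$ blocks, and each window meets at most two of
them. Hence $\max_iA_i[z^2\wedge\rho^2]\le N/R+2\eta$ w.h.p. Since $\eta$ is
arbitrary, the proof is complete.
\end{proof}

\end{document}
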